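# Residual histories of the high-order proximal-point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a cost bounded from below, the residuals $d_k=\|x^{k+1}-x^k\|$ of the high-order proximal-point algorithm (HiPPA) of order $p>1$ are $p$-summable. We determine exactly which positive sequences occur as the residuals of a bounded run in $\mathbb R^n$, $n\ge2$. They are the positive elements of an explicit normed sequence space, whose norm is comparable to the least diameter of such a run. Each of them is reproduced, term by term, by a Lipschitz coercive cost. If $p<n$, every $p$-summable sequence occurs. If $p\ge n$, the order of the terms matters, and a nonincreasing sequence occurs if and only if $\sum d_k^n\log^n(e+1/d_k)<\infty$ for $p=n$, or $\sum d_k^n<\infty$ for $p>n$. We also obtain the worst-case number of iterations in fixed dimension, and show that residuals guarantee the convergence of a bounded run only when they are summable.

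## 1 Introduction

Proximal-point methods are usually monitored through the distance between consecutive iterates. This *residual* is available at no cost, bounds a subgradient, and provides the standard stopping rule.

For a proper function $\varphi:\mathbb R^n\to\mathbb R\cup\{+\infty\}$, an order $p>1$ and a parameter $\gamma>0$, the *high-order proximal-point algorithm* (HiPPA) is
$$
x^{k+1}\in\operatorname{prox}^p_{\gamma\varphi}(x^k):=\operatorname*{argmin}_{y\in\mathbb R^n}\Big(\varphi(y)+\frac1{p\gamma}\|y-x^k\|^p\Big).\tag{1.1}
$$
The classical method is the case $p=2$. We call a sequence satisfying (1.1) a *run*, and the sequence $d_k:=\|x^{k+1}-x^k\|$ its *residual history*.

Kabgani and Ahookhosh [9, Section 5] analyzed (1.1) for every lower semicontinuous cost that has a minimizer. They proved that $\sum_kd_k^p<\infty$, that cluster points are proximal fixed points, and that $d_k\le\epsilon$ occurs within $O(\epsilon^{-p})$ iterations. Stronger conclusions are known for HiPPA and its variants under additional assumptions on the cost [2, 10]. In the opposite direction, slow runs of descent methods are commonly built by interpolation along a line [6]. Such runs are unbounded when their steps are not summable, so they cannot occur for a coercive cost. This leads to the question studied here:

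> Which sequences are residual histories of bounded runs of HiPPA in $\mathbb R^n$?

The question is modelled on the theorem of Greenbaum, Pták and Strakoš [7] on the possible convergence curves of GMRES. To our knowledge, it has not been considered for proximal methods, even when $p=2$.

The closest earlier work concerns critical values. Along a run, the map $x^k\mapsto\sum_{i<k}d_i^p$ is Hölder continuous with exponent $p>1$ (Proposition 4). Such maps underlie Whitney's example [12] and the endpoint Sard theorems of Bates [4] and of Azagra, Ferrera and Gómez-Gil [3]. Sets of critical values were studied quantitatively by Yomdin [14] and by Bates and Norton [5]. Recently, Yokoyama [13] characterized the critical value sets of $C^k$ functions through successive divisions of finite subsets. Our necessary condition, which we prove directly, is a relative of that criterion.

The main new step is the converse. Critical points with prescribed values may be placed anywhere. Consecutive iterates, however, must lie at exactly the prescribed distance, where the Hölder inequality is an equality. We therefore have to fold a chain with rigid links into a box of nearly minimal size.

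### 1.1 Contribution

**(i) Characterization of residual histories.** We introduce a norm $\|\cdot\|_{p,n}$ on sequences (Definition 1). A positive sequence $d$ is the history of a bounded run if and only if $\|d\|_{p,n}<\infty$, and the least possible diameter is comparable to $\|d\|_{p,n}$. The cost can be taken Lipschitz and coercive, with a unique proximal point at every iteration (Theorem 10).

**(ii) Residuals and convergence.** Every such history belongs to a convergent run. Unless it is summable, it also belongs to a bounded run whose cluster set is a closed curve (Theorem 11).

**(iii) Order versus dimension.** The condition $\sum d_k^p<\infty$ of [9] is the only restriction precisely when $p<n$. For $p\ge n$, we give an explicit criterion for monotone histories and show that rearrangement can destroy realizability (Theorem 12 and Example 14). Runs of diameter at most one need, in the worst case, of the order of $\epsilon^{-p}$, $\epsilon^{-n}\log^{-n}(1/\epsilon)$ or $\epsilon^{-n}$ iterations, according as $p<n$, $p=n$ or $p>n$ (Corollary 15).

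### 1.2 Organization

Section 2 introduces the norm. Section 3 describes runs geometrically and bounds their diameter from below. Section 4 contains the folding construction. Section 5 proves the characterization and its consequences, and Section 6 discusses their scope.

## 2 Preliminaries and notations

Throughout, $n\ge2$, $p>1$ and $\theta:=1-1/n$. Since (1.1) depends only on the product $p\gamma\varphi$, we normalize $p\gamma=1$. A run is *forced* if $\operatorname{prox}^p_{\gamma\varphi}(x^k)=\{x^{k+1}\}$ for every $k$. Constants $C,C_1,C_2$, and those implicit in $\asymp$, depend only on $p$ and $n$. The standard basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $|J|$ is the length of a real interval $J$.

A *block* is a set of consecutive nonnegative integers, possibly empty or infinite. For a sequence $d$, we write $d_B$ for its restriction to a block $B$, and $\|d_B\|_p$ for the $\ell^p$ norm. In particular, $d_{[j,k)}=(d_j,\dots,d_{k-1})$.

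**Definition 1 (Division norm).** A *division* of a block $F$ is a sequence $(\mathcal P_i)_{i\ge0}$ in which $\mathcal P_0$ consists of $F$, and $\mathcal P_{i+1}$ is obtained by cutting each of the $3^i$ blocks of $\mathcal P_i$ into three consecutive, possibly empty, blocks. For a sequence $d$ indexed by $F$, set
$$
\|d\|_{p,n}:=\sup\ \sum_{i\ge0}3^{-i\theta}\sum_{B\in\mathcal P_i}\|d_B\|_p,
$$
where the supremum is over all divisions of $F$.

We regard a division as a ternary tree whose $i$th generation is $\mathcal P_i$. The functional $\|\cdot\|_{p,n}$ is a norm on the sequences where it is finite. It is monotone in $|d|$, does not increase when terms are deleted, and does not change when zeros are deleted. It satisfies $\|d\|_p\le\|d\|_{p,n}\le C\|d\|_1$. By monotone convergence, it equals the supremum of the norms of the finite truncations of $d$.

Put
$$
\omega(N):=\begin{cases}1,&p<n,\\ \log(eN),&p=n,\\ N^{1/n-1/p},&p>n.\end{cases}
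$$

**Lemma 2 (Basic properties of the division norm).** The following hold:

**(a)** If $F$ is cut into consecutive blocks $F_1,F_2,F_3$, then
$$\|d_F\|_{p,n}\ge\|d_F\|_p+3^{-\theta}\sum_{l=1}^3\|d_{F_l}\|_{p,n}.$$

**(b)** If $\|d\|_{p,n}<\infty$, then $\|d_{[k,\infty)}\|_{p,n}\to0$ as $k\to\infty$.

**(c)** If $d$ has $N$ terms, then $\|d\|_{p,n}\le C\omega(N)\|d\|_p$. The sequence $\mathbf 1_N$ of $N$ ones satisfies $\|\mathbf 1_N\|_{p,n}\asymp\omega(N)N^{1/p}$.

*Proof.* (a) Combine divisions of $F_1,F_2,F_3$ into a division of $F$.

(b) Otherwise, there are $c>0$ and infinitely many consecutive finite blocks of norm greater than $c$. By (a), the union of $3^i$ of them has norm at least $3^{i/n}c$, which is impossible for large $i$.

(c) Hölder's inequality gives $\sum_{B\in\mathcal P_i}\|d_B\|_p\le\min\{3^i,N\}^{1-1/p}\|d\|_p$. Summation over $i$ yields the upper bound. If $3^m\le N<3^{m+1}$, dividing $3^m$ ones evenly gives
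$$\|\mathbf 1_N\|_{p,n}\ge3^{m/p}\sum_{i=0}^m3^{i(1/n-1/p)}\asymp\omega(N)N^{1/p}.\qquad\square$$

**Lemma 3 (Nearly straight chains).** Let $r\ge2$, and let $w_1,\dots,w_r$ be nonzero vectors with $\langle w_i,w_j\rangle\ge\frac1p\|w_i\|\|w_j\|$ for all $i,j$. Then $\|\sum_iw_i\|^p>\sum_i\|w_i\|^p$.

*Proof.* Let $r=2$ and $\alpha:=\|w_1\|\ge\beta:=\|w_2\|$. Projection onto $w_1$ gives $\|w_1+w_2\|\ge\alpha+\beta/p$, and
$$(\alpha+\beta/p)^p>\alpha^p+\alpha^{p-1}\beta\ge\alpha^p+\beta^p.$$
The general case follows by induction, because the pair $w_1+\dots+w_{r-1}$, $w_r$ again satisfies the hypothesis. $\square$

## 3 Sequences generated by HiPPA

### 3.1 Fundamental properties of runs

We first remove the cost function from the problem. Inequality (3.1) below says that a run is a shortest path through its own points when a jump of length $r$ costs $r^p$. Such paths also appear in Euclidean first-passage percolation [8].

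**Proposition 4 (Geometry of runs).** Let $(x^k)_{k\ge0}$ be a sequence in $\mathbb R^n$, and let $d_k=\|x^{k+1}-x^k\|$.

**(a)** If $(x^k)$ is a run, then
$$
\|x^k-x^j\|\ge\|d_{[j,k)}\|_p\qquad\text{for all }j<k.\tag{3.1}
$$

**(b)** Suppose that $(x^k)$ is bounded, that all $d_k$ are positive, and that
$$
\varepsilon_j:=\inf_{k\ge j+2}\big(\|x^k-x^j\|^p-\|d_{[j,k)}\|_p^p\big)>0\qquad\text{for every }j.\tag{3.2}
$$
Then $(x^k)$ is a forced run for a Lipschitz coercive cost whose minimizers are exactly the cluster points of $(x^k)$.

*Proof.* (a) The values $\varphi(x^i)$, $i\ge1$, are finite, and $\varphi(x^{i+1})+d_i^p\le\varphi(x^i)$. Testing the $j$th subproblem with $x^k$ gives
$$\|x^k-x^j\|^p\ge d_j^p+\varphi(x^{j+1})-\varphi(x^k)\ge\sum_{i=j}^{k-1}d_i^p.$$

(b) Let $R$ be the diameter of the sequence, so that $\sum d_i^p\le R^p$. Put
$$\eta_i:=2^{-i-1}\min_{j\le i}\varepsilon_j,\qquad f_k:=\sum_{i\ge k}(d_i^p+\eta_i).$$
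Then
$$
f_k+\|x^k-x^j\|^p\ge f_{j+1}+d_j^p+\eta_j\qquad(k\ne j+1).\tag{3.3}
$$
For $k\le j$, this follows from $f_k\ge f_j$. For $k\ge j+2$, it follows from (3.2) and $\sum_{i\ge j}\eta_i\le\varepsilon_j$.

Define
$$\varphi(y):=\inf_k\big(f_k+(pR^{p-1}+1)\|y-x^k\|\big).$$
This function is Lipschitz, coercive and nonnegative. Since $f_k>0$ and $f_k\to0$, it vanishes exactly at the cluster points. By convexity,
$$\|y-x^j\|^p\ge\|x^k-x^j\|^p-pR^{p-1}\|y-x^k\|.$$
Together with (3.3), this yields
$$\varphi(y)+\|y-x^j\|^p\ge f_{j+1}+d_j^p+\min\{\eta_j,\|y-x^{j+1}\|\}.$$
As $\varphi(x^{j+1})\le f_{j+1}$, the unique minimizer of the left-hand side is $x^{j+1}$. $\square$

### 3.2 A lower bound on the diameter

Let points $x^0,\dots,x^N$ of diameter at most $R$ and positive numbers $d_0,\dots,d_{N-1}$ satisfy (3.1). Set $t_k:=\sum_{i<k}d_i^p$. Then
$$
|t_k-t_j|\le\|x^k-x^j\|^p,\tag{3.4}
$$
and $t_0,\dots,t_{N-1}$ lie in $I_0:=[0,R^p)$. Let $\mathcal D$ be the family of half-open intervals obtained from $I_0$ by repeated bisection, including $I_0$. In the next lemma, indices range over $0,\dots,N-1$.

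**Lemma 5 (A weighted inequality).** For weights $\nu_k\ge0$, put $\nu(J):=\sum_{t_k\in J}\nu_k$. Then
$$\sum_{J\in\mathcal D}|J|^{1/p}\nu(J)^\theta\le CR\,\nu(I_0)^\theta.$$

*Proof.* Put $K:=2^{p+1}$. For $J\in\mathcal D$, define
$$\delta_J(x):=\min_{t_k\in J}\|x-x^k\|,\qquad W(J):=\operatorname{vol}\{x:K\delta_J(x)^p<|J|\},$$
with $W(J)=0$ if $J$ contains no $t_k$. We first prove that
$$
U(I):=\sum_{J\in\mathcal D,\ J\subseteq I}|J|^{1/p}W(J)^\theta\le C_1W(I)\qquad(I\in\mathcal D).\tag{3.5}
$$
We may assume that $I$ contains some $t_k$. For $J\subseteq I$, consider the high-order Moreau envelope
$$g_J(x):=\min_{t_k\in I}\big(\operatorname{dist}(t_k,J)+K\|x-x^k\|^p\big),$$
and the compactly supported Lipschitz function $u_J:=\max\{|J|-g_J,0\}$.

Fix $x$, put $\delta:=\delta_I(x)$, and let $l$ attain the minimum defining $\delta$. Suppose that $u_J(x)>0$, and let $k$ attain the minimum defining $g_J(x)$. By (3.4),
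$$|t_k-t_l|\le2^p\|x-x^k\|^p.$$
Comparing the indices $k$ and $l$ in $g_J(x)$ therefore gives $\|x-x^k\|^p\le2\delta^p$. Moreover,
$$K\delta^p\le g_J(x)<|J|,\qquad\operatorname{dist}(t_l,J)\le g_J(x)<|J|.$$
The last condition holds for at most three intervals $J$ of each length. If $u_J$ is differentiable at $x$, then
$$\|\nabla u_J(x)\|=pK\|x-x^k\|^{p-1}\le2pK\delta^{p-1}.$$
Since $\nabla u_J=0$ almost everywhere on $\{u_J=0\}$, for almost every $x$ we obtain
$$
\sum_{J\subseteq I}|J|^{1/p-1}\|\nabla u_J(x)\|\le6pK\sum_{i\ge0:\ 2^{-i}|I|>K\delta^p}\Big(\frac{\delta^p}{2^{-i}|I|}\Big)^{1-1/p}.\tag{3.6}
$$
The right-hand side is bounded by a constant, because $p>1$, and it vanishes unless $K\delta^p<|I|$. Its integral is thus at most $CW(I)$.

On the other hand, $u_J\ge|J|/2$ on $\{K\delta_J^p<|J|/2\}$. This set has volume at least $2^{-n}W(J)$, as one sees by contracting each Voronoi cell of $\{x^k:t_k\in J\}$ by the factor $1/2$ towards its center. The Sobolev inequality $\|u\|_{L^{n/(n-1)}}\le\|\nabla u\|_{L^1}$ gives
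$$\int\|\nabla u_J\|\ge2^{-n}|J|\,W(J)^\theta.$$
Integrating (3.6) now proves (3.5).

Next, let $I',I''$ be the halves of an interval $I$ containing some $t_k$. By (3.5),
$$U(I')+U(I'')=U(I)-|I|^{1/p}W(I)^\theta\le U(I)-|I|^{1/p}\big(U(I)/C_1\big)^\theta.$$
Concavity of the $n$th root gives, with $C_2:=nC_1^\theta$,
$$
|I|^{1/p}+C_2\big(U(I')+U(I'')\big)^{1/n}\le C_2U(I)^{1/n}.\tag{3.7}
$$
Let $S_m(I)$ be the sum of $|J|^{1/p}\nu(J)^\theta$ over the intervals $J\subseteq I$ with $|J|>2^{-m}|I|$. We claim that
$$S_m(I)\le C_2U(I)^{1/n}\nu(I)^\theta.$$
This is trivial if $m=0$ or $\nu(I)=0$. If it holds for $m$, then Hölder's inequality gives
$$S_{m+1}(I)\le\Big(|I|^{1/p}+C_2\big(U(I')+U(I'')\big)^{1/n}\Big)\nu(I)^\theta,$$
and (3.7) completes the induction. Finally, $U(I_0)\le C_1W(I_0)\le CR^n$. $\square$

**Theorem 6 (Diameter of a run).** Every run of diameter at most $R$ satisfies $\|d\|_{p,n}\le CR$.

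*Proof.* After truncating and deleting repeated points, we are in the setting of Lemma 5. Fix a division of $\{0,\dots,N-1\}$ and an integer $m$. Give weight one to the root, and let each nonempty block share its weight equally among its nonempty children. In generation $m$, give the weight of each nonempty block to one of its indices. Then $\nu(I_0)=1$, and every nonempty $B\in\mathcal P_i$ with $i\le m$ has weight at least $3^{-i}$.

For such a block $B=[j,k)$, the interval $I_B:=[t_j,t_k)$ has length $\|d_B\|_p^p$. It meets at most two intervals $J\in\mathcal D$ with $|I_B|\le|J|<2|I_B|$. Assign to $B$ one of them for which $\nu(J)\ge3^{-i}/2$.

The intervals $I_B$ of one generation are disjoint, so a given $J$ is assigned at most three times per generation. Hence
$$
\sum_{i\le m}3^{-i\theta}\sum_{B\in\mathcal P_i}\|d_B\|_p\le3\sum_{J\in\mathcal D}|J|^{1/p}\sum_{i:\ 3^{-i}\le2\nu(J)}3^{-i\theta}\le C\sum_{J\in\mathcal D}|J|^{1/p}\nu(J)^\theta.
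$$
Apply Lemma 5 and let $m\to\infty$. $\square$

## 4 On folding a chain with prescribed links

In this section, $d=(d_0,\dots,d_{N-1})$ is a finite positive sequence. We fold it in the pattern of Peano's curve [11], separating the three parts at each stage by straight pieces of the chain itself. The division norm selects the cuts and pays for the volume lost to the separation.

For $a\in(0,\infty)^n$, write $[0,a]:=\prod_i[0,a_i]$ and $V(a):=(a_1\cdots a_n)^{1/n}$.

**Definition 7 (Foldings and fat boxes).**

**(a)** Let $u,v\in\{e_1,\dots,e_n\}$. A *$(u,v)$-folding* of $d$ in $[0,a]$ consists of points $y^0=0,y^1,\dots,y^N=a$ of $[0,a]$ such that $\|y^{k+1}-y^k\|=d_k$,
$$
\|y^k-y^j\|>\|d_{[j,k)}\|_p\qquad(k\ge j+2),\tag{4.1}
$$
and, for all $k$,
$$
\langle y^k-y^0,u\rangle\ge\|d_{[0,k)}\|_p,\qquad\langle y^N-y^k,v\rangle\ge\|d_{[k,N)}\|_p.\tag{4.2}
$$

**(b)** Let $L\in\{2^i:i\in\mathbb Z\}$ satisfy $L/2<\max_ia_i\le L$, and let $h$ be the number of sides $a_i>L/2$. The box $[0,a]$ is *fat* if $\min_ia_i\ge(1+h/n)L/20$.

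Cubes are fat, and the sides of a fat box lie between $V(a)/20$ and $20V(a)$. A chain laid straight in a direction $w$ satisfies (4.1) and (4.2) with $u=v=w$.

Condition (4.2) allows chains to be joined. Suppose that one chain ends at $y^i$ with exit direction $w$, and that the next begins there with entry direction $w$. For a vertex $y^j$ of the first and a vertex $y^k$ of the second, with $j<i<k$, we get
$$
\langle y^k-y^j,w\rangle\ge\|d_{[j,i)}\|_p+\|d_{[i,k)}\|_p>\|d_{[j,k)}\|_p.\tag{4.3}
$$

We begin with chains whose length is comparable to the size of the box.

**Lemma 8 (Folding a short chain).** There is $\eta=\eta(p,n)>0$ with the following property. If $[0,a]$ is fat, $V=V(a)$, and
$$20nV\le\|d\|_1\le63nV,\qquad\|d\|_p\le\eta V,$$
then $d$ has a $(u,v)$-folding in $[0,a]$ for all $u,v$.

*Proof.* We use fatness only through the bounds on the sides. By scaling, let $V=1$ and $a\in[1/20,20]^n$.

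Put $\mathbf e:=e_1+\dots+e_n$. Round the two corners of the polygonal arc with vertices $0$, $u/4$, $\mathbf e-v/4$, $\mathbf e$. This gives a smooth arc $\Gamma_0$ with nondecreasing coordinates, which begins with a segment in direction $u$ and ends with one in direction $v$.

For $\lambda\in[0,1]$, replace a small central part of its middle segment by the graph of $\lambda\chi$ in a fixed normal direction, and call the result $\Gamma_\lambda$. Here $\chi$ is smooth and compactly supported. We take its amplitude so small that the graphs stay in the open unit cube, and its oscillation so rapid that $\Gamma_1$ has length greater than $20\cdot63np$.

The arcs $\Gamma_{a,\lambda}:=\operatorname{diag}(a)\Gamma_\lambda$ form a $C^1$-compact family of embedded regular arcs. The length of $\Gamma_{a,0}$ is at most $\sum_ia_i\le20n$, and that of $\Gamma_{a,1}$ exceeds $63np$. By compactness, there are $r,c>0$, depending only on $p$ and $n$, such that on every arc of the family:

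1. unit tangents at arc distance at most $r$ have inner product at least $1/p$;
2. points at arc distance at least $r$ are at Euclidean distance at least $c$;
3. $\langle y,u\rangle\ge c$ off the initial segment, and $\langle a-y,v\rangle\ge c$ off the final segment.

Choose $\eta<\min\{r/p,c\}$. Prolong each arc beyond $a$ by a ray in direction $v$, which preserves property 1. By that property, the chord of a subarc with fixed initial point and length $\sigma\le r$ is strictly increasing in $\sigma$ and lies between $\sigma/p$ and $\sigma$.

Starting from $y^0=0$, we can therefore define $y^{k+1}$ as the unique point at distance $d_k$ from $y^k$ that lies ahead of it by an arc length in $[d_k,pd_k]$. These points depend continuously on $\lambda$. The arc length from $0$ to $y^N$ lies in $[20n,63np]$. Thus $y^N$ is at or beyond $a$ for $\lambda=0$, and before $a$ for $\lambda=1$. For some $\lambda$, we have $y^N=a$.

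If $y^j$ and $y^k$ are at arc distance at most $r$, the steps between them are integrals of tangents satisfying property 1, and Lemma 3 gives (4.1). Otherwise, (4.1) follows from property 2 and $c>\|d\|_p$. Finally, (4.2) is clear on the respective straight end segments, and follows from property 3 elsewhere. $\square$

Put $\kappa:=\max\{2/\eta,\,4000n\}$.

**Theorem 9 (Folding an arbitrary chain).** If $[0,a]$ is fat, $V=V(a)$, and
$$\|d\|_1\ge20nV,\qquad\kappa\|d\|_{p,n}\le V,$$
then $d$ has a $(u,v)$-folding in $[0,a]$ for all $u,v$.

*Proof.* We use induction on the number of terms. Put $S:=\|d\|_1$ and $s:=\|d\|_p\le V/\kappa$. If $S\le63nV$, Lemma 8 applies. Assume that $S>3\ell$, where $\ell:=21nV$.

*Step 1: cutting the chain.* Identify the index $k$ with the *link* $[\sum_{i<k}d_i,\sum_{i\le k}d_i]\subseteq[0,S]$. Every link has length at most $s$. Put
$$\tau:=3^{-1/n}\big(\|d\|_{p,n}-s\big).$$
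By Lemma 2(a), the indices cannot be cut into three consecutive blocks that all have division norm greater than $\tau$.

Let $k_1$ be the first index with $\|d_{[0,k_1]}\|_{p,n}>\tau$, and $k_2$ the first with $\|d_{(k_1,k_2]}\|_{p,n}>\tau$. Let $\sigma_1,\sigma_2$ be the midpoints of these links, with $\sigma_l:=S$ if $k_l$ does not exist. Put $\sigma_0:=0$ and $\sigma_3:=S$. Then every block whose links lie in one interval $[\sigma_{l-1},\sigma_l]$ has division norm at most $\tau$.

These intervals may be too short to cross a box, so we move the cuts. Put $\rho_0:=0$ and $\rho_3:=S$. Let $\rho_1$ be the point of $[\ell,S-2\ell]$ nearest to $\sigma_1$, and $\rho_2$ the point of $[\rho_1+\ell,S-\ell]$ nearest to $\sigma_2$. Each interval $[\rho_{l-1},\rho_l]$ has length at least $\ell$. If its length exceeds $\ell$, it lies in $[\sigma_{l-1},\sigma_l]$, because:

- $\rho_1>\ell$ implies $\rho_1\le\sigma_1$;
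- $\rho_2>\rho_1+\ell$ implies $\rho_2\le\sigma_2$ and $\rho_1<S-2\ell$, hence $\rho_1\ge\sigma_1$;
- $\rho_2<S-\ell$ implies $\rho_2\ge\sigma_2$.

For $l=0,\dots,3$, let $G_l$ be the block of links meeting $[\rho_l-2s,\rho_l+2s]$. Its length $g_l:=\|d_{G_l}\|_1$ lies in $[2s,6s]$. The chain is now cut into seven consecutive blocks
$$G_0,\ B_1,\ G_1,\ B_2,\ G_2,\ B_3,\ G_3.$$
For $l=1,2,3$, we have $\|d_{B_l}\|_1\ge\ell-6s\ge20nV$, and
$$
\|d_{B_l}\|_{p,n}\le\tau\qquad\text{or}\qquad\|d_{B_l}\|_1\le21nV.\tag{4.4}
$$

*Step 2: cutting the box.* Let $a_m$ be a longest side, put $b:=a-g_0u-g_3v$, and define
$$a'_i:=b_i\quad(i\ne m),\qquad a'_m:=(b_m-g_1-g_2)/3.$$
Then $a_i-12s\le a_i'\le a_i$ for $i\ne m$, and $a_m-24s\le3a_m'\le a_m$.

We check that $[0,a']$ is fat. Let $L,h$ belong to $a$ as in Definition 7. Since $s\le L/(4000n)$, we have $L/10\le a_m'\le L/2$, and every other side has decreased by at most $L/(20n)$. Consequently,
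$$\min_ia_i'\ge\big(1+(h-1)/n\big)L/20,$$
and at most $h-1$ new sides exceed $L/2$. If some new side exceeds $L/2$, this proves fatness. If none does, the new value $L'$ is at most $L/2$, and $\min_ia'_i\ge L/20\ge L'/10$ proves it.

Put $V':=V(a')$. From $a_i\ge V/20$, we obtain
$$V\ge V'\ge3^{-1/n}(V-480s)\ge\max\{\kappa\tau,\,V/2\}.$$
Thus $\|d_{B_l}\|_1\ge20nV'$. In the first case of (4.4), the induction hypothesis applies to $d_{B_l}$ and $[0,a']$. In the second case, Lemma 8 applies, since $\|d_{B_l}\|_1\le42nV'$ and $\|d_{B_l}\|_p\le V/\kappa\le\eta V'$. Hence each $d_{B_l}$ can be folded in $[0,a']$ with any entry and exit directions.

*Step 3: assembling the pieces.* Starting at the origin, join translates of the following seven pieces:

- $G_0$, laid straight in direction $u$;
- a $(u,e_m)$-folding of $d_{B_1}$;
- $G_1$, laid straight in direction $e_m$;
- an $(e_m,e_m)$-folding of $d_{B_2}$, reflected in every coordinate except the $m$th;
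- $G_2$, laid straight in direction $e_m$;
- an $(e_m,v)$-folding of $d_{B_3}$;
- $G_3$, laid straight in direction $v$.

The five inner pieces lie in $g_0u+[0,b]$ and join its lowest corner to its highest. Thus the whole chain lies in $[0,a]$ and ends at $a$.

The first inequality in (4.2) holds on $G_0$. Every later vertex $y$ satisfies $\langle y,u\rangle\ge g_0>s$, so it holds everywhere. The second inequality is symmetric.

For two vertices of one piece, (4.1) is already known. For vertices of consecutive pieces, it follows from (4.3). In every other case, a whole inner piece lies between the two vertices. On each piece, the $m$th coordinate stays between its initial and final values. It does not decrease across $G_0$ or $G_3$, and it increases by at least $2s$ across each inner piece. The two vertices are therefore at distance at least $2s>\|d\|_p$, which proves (4.1). $\square$

## 5 Residual histories of HiPPA

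### 5.1 Characterization and convergence

**Theorem 10 (Characterization of residual histories).** Let $n\ge2$ and $p>1$. For a positive sequence $d=(d_k)_{k\ge0}$, the following are equivalent:

**(a)** $d$ is the residual history of a bounded run in $\mathbb R^n$ for some proper cost;

**(b)** $\|d\|_{p,n}<\infty$;

**(c)** $d$ is the residual history of a forced run for a Lipschitz coercive cost on $\mathbb R^n$, and this run converges to the unique minimizer.

Moreover, the infimum of the diameters of the runs in (a), or of those in (c), is comparable to $\|d\|_{p,n}$.

*Proof.* Clearly, (c) implies (a). Theorem 6 shows that (a) implies (b) and gives the lower bound on the diameter.

Assume that $D:=\|d\|_{p,n}<\infty$. By Lemma 2(b), choose $0=k_0<k_1<\cdots$ with $\|d_{[k_l,\infty)}\|_{p,n}\le2^{-l}D$. Put $F_l:=[k_l,k_{l+1})$ and $V_l:=\kappa2^{-l}D$.

If $\|d_{F_l}\|_1\ge20nV_l$, Theorem 9 gives an $(e_1,e_1)$-folding of $d_{F_l}$ in a cube of side $V_l$. Otherwise, lay $d_{F_l}$ straight in direction $e_1$. In both cases, the piece has diameter at most $20nV_l$ and satisfies (4.1) and (4.2) with $u=v=e_1$. Joining the pieces gives a convergent sequence $(x^k)$ with residuals $d$ and diameter at most $40n\kappa D$.

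It remains to check (3.2). Fix $j\in F_l$. The finitely many indices $k$ with $j+2\le k\le k_{l+1}$ are covered by (4.1). For $k>k_{l+1}$, summing (4.2) over the pieces gives
$$
\langle x^k-x^j,e_1\rangle\ge\alpha+\beta,\qquad\alpha:=\|d_{[j,k_{l+1})}\|_p,\quad\beta:=\|d_{[k_{l+1},k)}\|_p.\tag{5.1}
$$
The quantity $(\alpha+\beta)^p-\alpha^p-\beta^p$ is positive and increasing in $\beta$, and $\beta\ge d_{k_{l+1}}>0$. This proves (3.2), and Proposition 4(b) gives (c). $\square$

Summable residuals imply convergence. The next result shows that no other history of a bounded run does. The use of a spiral to obtain nonconvergence is classical; see, e.g., [1].

**Theorem 11 (Nonconvergent runs with prescribed residuals).** Let $d$ be positive, with $\|d\|_{p,n}<\infty$ and $\sum_kd_k=\infty$. Then $d$ is the residual history of a bounded forced run for a Lipschitz coercive cost, and the cluster set of this run is a closed polygon.

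*Proof.* In the $(\xi_1,\xi_2)$-plane, take a rectangular spiral with edges of slopes $\pm1$ that winds from the outside onto the boundary $\Sigma$ of a square. Arrange that it starts at the origin and that the rest of its closure lies in $\{\xi_1>0\}$. Each edge is at a positive distance from the union of the edges that it does not meet. Along any two adjacent edges, one coordinate is strictly monotone.

Cut every edge into finitely many segments, number all segments in order, and map them into $\mathbb R^n$ by $\iota(\xi_1,\xi_2):=(\xi_1,\xi_2,\dots,\xi_2)$. The $l$th image is a diagonal of an axis-parallel cube $Q_l$ of side $V_l$. By the preceding properties, sufficiently fine cuts ensure that $V_l\to0$ and
$$r_l:=\operatorname{dist}\Big(Q_l,\bigcup_{i\ge l+2}Q_i\Big)>0,\qquad r_*:=\inf\Big\{x_1:x\in\bigcup_{i\ge1}Q_i\Big\}>0.$$
Put $w_0:=e_1$. For $l\ge1$, choose $w_l\in\{\pm e_1,\pm e_2\}$ along which both the $(l-1)$th and the $l$th diagonal advance.

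By Lemma 2(b) and $\sum d_k=\infty$, there are $k_0<k_1<\cdots$ with
$$\|d_{[k_l,\infty)}\|_{p,n}\le\min\{V_l/\kappa,\ r_l/2,\ r_*\},\qquad\|d_{[k_l,k_{l+1})}\|_1\ge20nV_l.$$
After coordinate reflections, Theorem 9 folds $d_{[k_l,k_{l+1})}$ in $Q_l$, between the ends of its diagonal, with entry direction $w_l$ and exit direction $w_{l+1}$. Lay $d_{[0,k_0)}$ straight in direction $e_1$, ending at the origin. The resulting sequence is bounded and has cluster set $\iota(\Sigma)$.

Let $k_l\le j<k_{l+1}$. For $j+2\le k\le k_{l+2}$, strict inequality in (3.1) follows from (4.1) and (4.3). For larger $k$, we have $\|x^k-x^j\|\ge r_l\ge2\|d_{[j,\infty)}\|_p$. Hence (3.2) holds for $j\ge k_0$.

By (4.2) and the choice of $r_*$, we also have $\langle x^k,e_1\rangle\ge\|d_{[k_0,k)}\|_p$ for all $k>k_0$. Thus (3.2) holds for $j<k_0$, by the argument following (5.1). Apply Proposition 4(b). $\square$

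### 5.2 Explicit criteria and iteration complexity

Put $\Phi(0):=0$ and, for $t>0$,
$$
\Phi(t):=\begin{cases}t^p,&p<n,\\ t^n\log^n(e+1/t),&p=n,\\ t^n,&p>n.\end{cases}
$$

**Theorem 12 (Summability of residuals).** The following hold:

**(a)** Every bounded run satisfies $\sum_k\Phi(d_k)<\infty$.

**(b)** Let $d$ be positive with $\sum_k\Phi(d_k)<\infty$. If $p<n$, or if $d$ is nonincreasing, then $d$ satisfies the conditions of Theorem 10.

*Proof.* For $p<n$, the claims follow from (3.1) and Lemma 2(c). Let $p\ge n$.

(a) Let $R$ be the diameter. Truncate the run and delete repeated points. In the notation of Lemma 5, put
$$z_k:=\sum_{J\in\mathcal D:\ t_k\in J,\ |J|\ge d_k^p}|J|^{1/p-1/n},\qquad\nu_k:=d_k^pz_k^n.$$
For fixed $J$, the indices with $t_k\in J$ and $d_k^p\le|J|$ satisfy $\sum d_k^p\le2|J|$. Over these indices, Hölder's inequality gives
$$\sum d_k^pz_k^{n-1}\le(2|J|)^{1/n}\nu(J)^\theta.$$
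Multiply by $|J|^{1/p-1/n}$ and sum over $J$. Lemma 5 yields $\nu(I_0)\le CR\,\nu(I_0)^\theta$, and therefore
$$\sum_kd_k^pz_k^n\le CR^n,$$
uniformly in the truncation. If $p=n$, then $z_k=1+\lfloor n\log_2(R/d_k)\rfloor$. If $p>n$, then $z_k\ge(2d_k^p)^{1/p-1/n}$. This proves (a).

(b) We first show that every partition of the indices into finite blocks $F_l$ satisfies
$$
\|d\|_{p,n}\le C\sum_l\|d_{F_l}\|_p+C\Big(\sum_l\|d_{F_l}\|_{p,n}^n\Big)^{1/n}.\tag{5.2}
$$
Fix a division, and call one of its blocks *mixed* if it meets more than one $F_l$. In each generation, at most two mixed blocks meet a given $F_l$. By the triangle inequality, the mixed blocks contribute at most the first term of (5.2).

Every other nonempty block is, or descends from, a nonempty unmixed child of a mixed block. At most six such children per generation lie in $F_l$. One of generation $i$ contributes, together with its descendants, at most $3^{-i\theta}\|d_{F_l}\|_{p,n}$.

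Let $i_l\le\infty$ be the first generation containing such a child in $F_l$. The unmixed blocks then contribute at most $C\sum_l3^{-i_l\theta}\|d_{F_l}\|_{p,n}$. Children lying in different $F_l$ are incomparable nodes of a ternary tree, so $\sum_l3^{-i_l}\le1$. Hölder's inequality proves (5.2).

Finitely many terms do not affect the finiteness of the norm, so assume that $d_k\le1/e$ for all $k$. Since $d$ is nonincreasing, the sets $F_l$ below are blocks. Let $N_l$ be their cardinalities, and ignore empty ones.

If $p>n$, take $F_l:=\{k:2^{-l-1}<d_k\le2^{-l}\}$. Then $\sum_lN_l2^{-ln}<\infty$, and hence $\|d_{F_l}\|_p=O(2^{-l(1-n/p)})$. Lemma 2(c) gives $\|d_{F_l}\|^n_{p,n}\le CN_l2^{-ln}$.

If $p=n$, take $F_l:=\{k:2^l\le\log(1/d_k)<2^{l+1}\}$. Then $\sum_l2^{ln}\|d_{F_l}\|_n^n<\infty$. Hence $\|d_{F_l}\|_n=O(2^{-l})$ and $\log(eN_l)=O(2^l)$. Lemma 2(c) gives $\|d_{F_l}\|_{n,n}=O(2^l\|d_{F_l}\|_n)$.

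In both cases, the right-hand side of (5.2) is finite. $\square$

**Example 13 (The classical proximal-point method).** Let $p=2$, $\alpha>0$ and $d_k=(k+2)^{-1/2}\log^{-\alpha}(k+2)$. In dimension $n\ge3$, this is the history of a bounded run if and only if $\alpha>1/2$. In the plane, the condition is $\alpha>3/2$.

**Example 14 (The order of the residuals matters for $p\ge n$).** For $i\ge2$, put
$$b_i:=\begin{cases}3^{-i/n}\,i^{-1},&p>n,\\ 3^{-i/n}\,i^{-1-1/n}(\log i)^{-1},&p=n.\end{cases}$$
The nonincreasing sequence containing $3^i$ copies of each $b_i$ satisfies $\sum\Phi(d_k)<\infty$. It is therefore the history of a bounded run.

Now fix $2\le m\le m'$. Attach $b_i$ to every node of generation $i$ of the ternary tree, for $m\le i\le m'$, and list these terms in depth-first order. Divide the list along the subtrees, adjoining the terms of ancestors to the first child. Its division norm is then seen to be at least
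$$\sum_{i=m}^{m'}3^{i/n}\Big(\sum_{j=i}^{m'}3^{j-i}b_j^p\Big)^{1/p}.$$
This tends to infinity with $m'$, by comparison with $\sum1/i$ if $p>n$ and with $\sum1/(i\log i)$ if $p=n$. Concatenating such lists over successive, sufficiently long ranges gives a rearrangement of infinite norm. No bounded run has this rearranged history.

Finally, we return to the stopping rule $d_k\le\epsilon$ of [9].

**Corollary 15 (Iteration complexity in fixed dimension).** Let $\mathcal N(R,\epsilon)$ be the largest number of residuals exceeding $\epsilon$ in a run of diameter at most $R$. For sufficiently large $R/\epsilon$,
$$
\mathcal N(R,\epsilon)\asymp\begin{cases}(R/\epsilon)^p,&p<n,\\ (R/\epsilon)^n\log^{-n}(R/\epsilon),&p=n,\\ (R/\epsilon)^n,&p>n.\end{cases}
$$
The lower bound is attained, before the stopping rule is first met, by a forced run for a Lipschitz coercive cost.

*Proof.* If $N$ residuals exceed $\epsilon$, Theorem 6 gives $\epsilon\|\mathbf 1_N\|_{p,n}\le CR$. Conversely, the sequence $2\epsilon(\mathbf 1_N,\frac12,\frac14,\dots)$ has division norm at most $C\epsilon\|\mathbf 1_N\|_{p,n}$, and Theorem 10 realizes it with comparable diameter. Both bounds now follow from Lemma 2(c). $\square$

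## 6 Discussion

For bounded runs, the summability statement of [9] describes the residuals completely when $p<n$. When $p\ge n$, the dimension imposes further restrictions, whatever the regularity of the cost, and the division norm captures all of them. In particular, the classical method in the plane lies exactly at the critical order. The excluded case $n=1$ is elementary: (3.1) forces nonzero steps to have the same sign, so the positive histories of bounded runs are the summable ones.

Section 3.2 uses only the inequality (3.1). Its conclusions therefore extend to any method satisfying
$$\varphi(x^{k+1})+\alpha\|x^{k+1}-x^k\|^p\le\varphi(y)+\beta\|y-x^k\|^p\qquad\text{for all }y,$$
with fixed $\alpha,\beta>0$. Indeed, (3.1) then holds with $(\alpha/\beta)^{1/p}d$ in place of $d$.

The constants have not been optimized. The costs constructed here are Lipschitz and coercive, but we do not claim that they are prox-regular at their minimizers. Which histories remain possible under the $q$-prox-regularity assumptions of [9] is left open.
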